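# Global Optimality of a Single Treatment Block in a Delayed HIV Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the globally optimal treatments, on long horizons, of an HIV model with CTL immune response, an incubation delay and a pharmacological delay. The objective rewards uninfected $CD4^+$ T cells and CTL cells and is linear in the dose. We assume that the basic reproduction number exceeds one and that the weight of the drug is below the infection-free $CD4^+$ level. When the drug acts at the moment of infection, there is, for every positive incubation delay, a threshold (possibly zero or infinite) on the weight of the CTL cells. Below it, every optimal control consists of one block of full treatment followed by no treatment, outside two end intervals of bounded length. The block fills an explicit fraction of the horizon. Above the threshold this description fails. We give explicit conditions for being below the threshold, and prove that for small weights and long horizons there is exactly one switching. For the control system of Rocha, Silva and Torres, the threshold theorem holds for small incubation delays. Under an explicit condition on the delay and the infection rate, the description fails in that system for every positive CTL weight.

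**MOS subject classification:** 34K35; 49K21; 92C50.

## 1. Introduction

Whether antiviral drugs are best given continuously or with interruptions is an old question in the modelling of HIV at cell level. We consider it for the model of Culshaw, Ruan and Spiteri [4],
$$
\dot x=\lambda-dx-\beta xy,\qquad \dot y=\beta xy-ay-pyz,\qquad \dot z=cxyz-hz. \tag{1}
$$
Here $x$, $y$ and $z$ are the uninfected $CD4^+$ T cells, the infected cells and the CTL effectors. The positive constants $\lambda$, $\beta$, $p$ and $c$ measure supply, infection, CTL killing and CTL proliferation, and $d$, $a$, $h$ are death rates.

Rocha, Silva and Torres [11] added an incubation delay $\tau$ and a pharmacological delay $\xi$ to (1), and used a cost that is linear in the dose. They computed bang-bang extremals over ten days and observed fewer switchings when delays were present. They asked how optimality could be proved, and how the problem could be solved for larger horizons and delays. Later work on related models [1, 12] also relies on the maximum principle [5] and on numerical computation. The timing of doses has been studied for periodic schedules [2, 10]. We know of no earlier description of the global maximizers of such a delayed problem on long horizons.

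Here we give such a description. We treat the system of [11] together with a balanced form in which the drug acts at the moment of infection (Section 2). We assume $\beta\lambda>ad$, and denote by $r$ the initial growth rate of an untreated infection (Section 3). The CTL cells have weight $A\ge0$ and the drug has weight $B\in(0,\lambda/d)$. The following results concern all sufficiently long horizons (Section 4).

- In the balanced form with any $\tau>0$, and in the form of [11] with small $\tau>0$, there is a threshold $A_*\in[0,\infty]$. For $A<A_*$, outside end intervals of bounded length, every optimal control treats fully during the first fraction $r/(r+a)$ of the horizon and then stops. For $A>A_*$ this fails. Two explicit inequalities each imply $A<A_*$.
- In the balanced form with $A<A_*$, an explicit bound on $B$ ensures that treatment is never resumed. If $A$ and $B$ are small enough, every optimal control has exactly one switching.
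- The description fails when $\tau=0$, $d<a$ and $x(0)<\lambda/d$. In the form of [11], it also fails for every $A>0$ under an explicit condition that holds for large $\beta$ and $\tau$.

Section 5 applies these results to the parameter values of [11], and Section 6 lists what remains open.

The mechanism is that cells in incubation are out of reach of the drug, so that each resumption of treatment wastes part of the dose. A bounded cost per switching is known from slow-switching expansions for linear systems [9]. We measure it with Fisher's reproductive value, which serves as a storage function as in turnpike theory [3, 6]. The main work is to pass from such bounds to the exact form of the maximizers of the nonlinear problem.

## 2. Model with time delay $\tau$

Let $u(t)\in[0,1]$ be the dose, let $\theta\in\{0,\tau\}$, and put $w(t)=u(t+\theta-\xi)$ and $v=1-w$. We study
$$
\begin{cases}
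\dot x(t)=\lambda-dx(t)-v(t-\theta)\beta x(t)y(t),\\
\dot y(t)=v(t-\tau)\beta x(t-\tau)y(t-\tau)-ay(t)-py(t)z(t),\\
\dot z(t)=cx(t)y(t)z(t)-hz(t).
\end{cases} \tag{2}
$$
For $\theta=\tau$, both infection terms carry the factor $1-u(t-\xi)$. This is the system of [11], which we call the *original form*. For $\theta=0$, the cells that leave $x$ at time $t$ are exactly those that enter $y$ at time $t+\tau$, as in [8]. We call this the *balanced form*. The two forms agree for constant doses.

The initial data are $x\equiv x_0>0$ and $y\equiv y_0>0$ on $[-\tau,0]$, $z(0)=z_0>0$, and $u\equiv u_0\in[0,1]$ for $t<0$. A control for the horizon $T$ is a measurable map $u:[0,T]\to[0,1]$, extended by zero for $t>T$. Solutions are positive and global. Write
$$
\bar x=\lambda/d,\quad b=\beta\bar x,\quad X=\bar x-x,\quad i(t)=v(t-\theta)\beta x(t)y(t),\quad j(t)=v(t)\beta x(t)y(t).
$$
Then $\dot X=-dX+i$. Hence $X(t)\ge X(0)e^{-dt}$ and $x\le x_M:=\max\{x_0,\bar x\}$. We use the following hypothesis.

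**(H)** There are $M$ and $\Gamma\ge1$ such that $x,y,z\le M$ and $j(t)\le\Gamma\, i(t+\theta)$ for all controls, all horizons and all $t\ge0$.

**Lemma 1.** *(i) The balanced form satisfies (H) with $\Gamma=1$ for all $\tau,\xi\ge0$. (ii) Given $\Gamma>1$, the original form satisfies (H) for all sufficiently small $\tau$ and all $\xi\geq0$.*

**Proof.** Let $m=\min\{d,a,h\}$.

(i) Here $i=j$. The first equation bounds $P(t)=\int_{t-\tau}^tj$ uniformly. The function $U=x+y+P+pz/(cx_M)$ satisfies $\dot U\le\lambda-m(U-P)$, so it is bounded.

(ii) Let $U=\Gamma x+y+pz/(cx_M)$ and $M_0=\max\{U(0),\Gamma\lambda/m\}$. As long as $U\le2M_0$, we have
$$
(\ln xy)^{\cdot}\ge-C_0,\qquad C_0=d+a+2M_0(\beta+cx_M).
$$
If $\tau\le(\ln\Gamma)/C_0$, this gives $j(t-\tau)\le\Gamma i(t)$. Thus $\dot U\le\Gamma\lambda-mU$, and $U$ never exceeds $M_0$. $\square$

From now on, $C$ denotes positive constants that do not depend on the control or the horizon. Under (H) we have $\dot x\geq\lambda-Cx$ and $\dot y\ge-Cy$. It follows that, for $t\ge0$ and $|s|\le\tau$,
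$$
x\ge1/C,\qquad |\dot y|\le Cy,\qquad y(t)/C\le y(t+s)\le Cy(t). \tag{3}
$$

## 3. Growth of the infection under treatment

Assume throughout that $b>a$. Let $r>0$ be the real solution of $r+a=be^{-r\tau}$, and put
$$
k=r+a,\qquad D=r/k,\qquad \kappa=c\lambda/(hp).
$$
The reproductive value of the infected cells, including those in incubation, is
$$
N(t)=y(t)+\int_{t-\tau}^te^{-r(s+\tau-t)}j(s)\,ds .
$$
Let $q=y/N\in(0,1]$. Differentiation gives $\dot N=rN-(k+pz)y+e^{-r\tau}j$, that is,
$$
(\ln N)^{\cdot}=r-kqw-kqvX/\bar x-pqz . \tag{4}
$$
In particular, $(\ln N)^{\cdot}\le r+Ce^{-dt}$ for every control. Identity (4) shows that the part $(1-q)w$ of the dose has no effect on $N$.

Assume (H) for the rest of this section. By (3),
$$
y\le N\le Cy,\qquad \frac1C\int_{t-\tau}^tv\le1-q(t)\le C\int_{t-\tau}^tv . \tag{5}
$$
Integrating the first two equations of (2) gives, for $0\le s\le t$,
$$
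\int_s^t(ay+pyz)\le e^{r\tau}N(s)+\Gamma\bigl(X(t)-X(s)\bigr)+\Gamma d\int_s^tX . \tag{6}
$$
Since $x\le\bar x+Ce^{-dt}$, the third and first equations then give
$$
\int_s^tz\le C+\kappa\Gamma\int_s^tX-\frac{\kappa a}{d}\int_s^ty,\qquad d\int_s^tX\le C+b\int_s^ty . \tag{7}
$$

We also need a fact about the linear equation
$$
\dot Y(t)=bY(t-\tau)-aY(t). \tag{8}
$$
A characteristic root $\zeta$ with $\operatorname{Re}\zeta\ge r$ satisfies $|\zeta+a|\le k$, so $\zeta=r$. This root is simple. By the spectral decomposition [7, Chapter 7], a solution of (8) on a left half-line that is $O(e^{rt})$ is a multiple of $e^{rt}$.

Put
$$
F=|X|+y+z+(1-q)w .
$$
Given a sequence of controls, call a sequence of times $t_n\to\infty$ *quiet* if $\int_{t_n-R}^{t_n+R}F\to0$ for every $R$. We omit the index $n$ from functions.

**Lemma 2.** *Let $\tau>0$, assume (H), and let $t_n$ be quiet. Along a subsequence, there is $t_*\in[-\infty,\infty]$ such that $w(t_n+\cdot)\to\mathbf 1_{\{t<t_*\}}$ in $L^1_{\rm loc}$. The functions $y(t_n+\cdot)/N(t_n)$ and $N(t_n+\cdot)/N(t_n)$ converge locally uniformly to positive limits $\hat y$ and $\hat N$, and*
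$$
(\ln\hat N)^{\cdot}=-a,\ \ \hat y=\hat N\quad(t<t_*),\qquad\qquad (\ln\hat N)^{\cdot}=r,\ \ \hat y<\hat N\quad(t>t_*).
$$
*If $t_*=-\infty$, then $\hat y=e^{rt}/(1+k\tau)$.*

**Proof.** The functions $X,y,z$ are uniformly Lipschitz, so they tend to zero uniformly on bounded intervals around $t_n$. Let $\hat w$ be a weak-$*$ limit of $w(t_n+\cdot)$. By (5),
$$
\hat w(t)\int_{t-\tau}^t(1-\hat w)=0\quad\text{a.e.}
$$
So, for almost every $t$ with $\hat w(t)>0$, we have $\hat w=1$ on $[t-\tau,t]$, and by iteration on $(-\infty,t]$. Hence $\hat w=\mathbf 1_{\{t<t_*\}}$. Since $\hat w$ takes only the values $0$ and $1$, the convergence holds in $L^1_{\rm loc}$.

The limits $\hat y$ and $\hat N$ exist by (3) and the Arzelà–Ascoli theorem. Their properties follow from (4) and (5). If $t_*=-\infty$, then $\hat y$ solves (8) and $\hat y\le\hat N=e^{rt}$. Thus $\hat y$ is a multiple of $e^{rt}$, and the definition of $N$ gives the constant. $\square$

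## 4. Optimal control problem with state and control delays

Let $A\ge0$ and $0<B<\bar x$. We maximize
$$
J(u)=\int_0^T[x+Az-Bu]\,dt
$$
subject to (2). The functional of [11] has $A=B=1$. The system is affine in $u$, so the maximum $V(T)$ is attained, by weak-$*$ compactness. The integrals of $u$ and $w$ over $[0,T]$ differ by a bounded amount.

Put $\gamma=B/k$. By (4),
$$
x+Az-Bw=\bar x-BD+\gamma(\ln N)^{\cdot}-\Lambda, \tag{9}
$$
where
$$
\Lambda=(1-Bqv/\bar x)X+B(1-q)w-(A+\gamma pq)z .
$$
Since $X\ge-Ce^{-dt}$,
$$
\Lambda\ge(1-B/\bar x)|X|+B(1-q)w-(A+\gamma p)z-Ce^{-dt}. \tag{10}
$$

We use the adjoint variables of [5], with $\psi=-\lambda_y$. They vanish for $t\ge T$. Writing $\psi_+(t)=\psi(t+\tau)$ and $v_\theta(t)=v(t-\theta)$, they satisfy
$$
\begin{cases}
-\dot\lambda_x=1-d\lambda_x-\beta y(v_\theta\lambda_x+v\psi_+)+cyz\lambda_z,\\
-\dot\psi=-(a+pz)\psi+\beta x(v_\theta\lambda_x+v\psi_+)-cxz\lambda_z,\\
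-\dot\lambda_z=A+py\psi+(cxy-h)\lambda_z .
\end{cases} \tag{11}
$$
The derivative of $J$ with respect to $w$ is the switching function
$$
\phi(t)=\beta(xy\psi_+)(t)+\beta(xy\lambda_x)(t+\theta)-B .
$$
The set of controls is convex. Therefore an optimal control satisfies, almost everywhere on $[\xi,T-\theta]$,
$$
w=1\ \text{ where }\phi>0,\qquad w=0\ \text{ where }\phi<0 . \tag{12}
$$
Direct differentiation also gives
$$
\dot\Pi=-i\lambda_x+cxyz\lambda_z,\qquad\text{where }\ \Pi(t)=y(t)\psi(t)+\int_{t-\tau}^tj\psi_+ . \tag{13}
$$

### 4.1. A single treatment block for any time delay $\tau>0$

Call $u$ an *$L$-block control* if, for some $t_1$ with $|t_1-DT|\le L$,
$$
u=1\ \text{ a.e. on }[L,t_1],\qquad u=0\ \text{ a.e. on }[t_1,T-L].
$$
We are interested in the following property.

**(S)** There are $L$ and $T_0$ such that, for every $T\ge T_0$, every optimal control is an $L$-block control.

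**Lemma 3.** *Let $\tau\geq0$ and fix $L$. Without assuming (H), all $L$-block controls satisfy*
$$
\int_0^T(|X|+y+z)\le C,\qquad N(T)\ge1/C,\qquad |J(u)-(\bar x-BD)T|\le C .
$$

**Proof.** Up to time $t_1$ we have $N\le Ce^{-at}$. Since $aD=r(1-D)$, (4) gives $N\le Ce^{r(t-T)}$ afterwards. So $\int y\le C$, and hence $\int|X|\le C$ and $z\le Ce^{-ht}$. The estimate of $J$ follows. Integrating $(\ln N)^{\cdot}\ge r-kw-C(|X|+z)$ gives the bound on $N(T)$. $\square$

The value $V(T)$ is nondecreasing in $A$. Define, with $\sup\emptyset=0$,
$$
A_*=\sup\Bigl\{A\ge0:\ \sup_{T>0}\,[V(T)-(\bar x-BD)T]<\infty\Bigr\}.
$$

**Theorem 4.** *Let $\tau>0$, $\xi\ge0$, $b>a$ and $0<B<\bar x$, and assume (H).*

*(i) If $A<A_*$, then (S) holds.*

*(ii) If $A>A_*$, then (S) fails.*

*(iii) Each of the following conditions implies $A<A_*$:*
$$
\Gamma\kappa(A+\gamma p)+B/\bar x<1, \tag{C1}
$$
$$
BDc\lambda/h+\bigl(\Gamma\max\{A\kappa,1\}-1\bigr)b<a. \tag{C2}
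$$

**Proof.** Part (ii) follows from Lemma 3.

(iii) Both conditions are open in $A$. It therefore suffices to bound $J(u)-(\bar x-BD)T$ from above, uniformly in $u$ and $T$. Under (C1), this follows from (9), (10), (7) and $N\le C$.

Assume (C2), and fix $0<\eta<h/(2cM)$. Let $s$ be the last time in $[0,T]$ at which both $y\ge\eta$ and $z\ge\eta$, with $s=0$ if there is none. Integrating $(\ln z)^{\cdot}$ gives $hs\le c\bar x\int_0^sy+C_\eta$. Together with (7), this yields
$$
\int_0^s(Az-X+BD)\le C_\eta+\frac1d\Bigl[\frac{BDc\lambda}{h}+\bigl(\Gamma\max\{A\kappa,1\}-1\bigr)b-a\Bigr]\int_0^sy\le C_\eta .
$$
On $(s,T]$ we have $cxyz\le cM\eta y+hz/2$. By (6), $\int_s^Tz\le C+C\eta\int_s^T|X|$. For small $\eta$, (10) then gives $\int_s^T\Lambda\ge-C$. Since $N(s)\ge\min\{\eta,y_0\}$, identity (9) bounds the contribution of $[s,T]$ as well.

(i) We proceed in four steps.

*Step 1: bounds for optimal solutions.* By Lemma 3, an optimal control has $J\ge(\bar x-BD)T-C$. Choose $A'\in(A,A_*)$. With weight $A'$, the same control has payoff at most $(\bar x-BD)T+C$. Subtracting gives $\int_0^Tz\le C$. Now (9), (10), (6) and (4) yield
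$$
\int_0^TF\le C,\qquad N(T)\ge1/C,\qquad z\le Ce^{-ht},\qquad \int_0^Tw=DT+O(1). \tag{14}
$$

Let $Q(t)=\sup_{s\ge t}y(s)|\psi(s)|$. Since $\int y\le C$, variation of constants in (11) and (3) give
$$
|\lambda_z|\le C(A+Q),\qquad |\lambda_x|\le C(1+Q). \tag{15}
$$
Let $\Pi^\sharp$ be defined as $\Pi$, with $|\psi|$ in place of $\psi$. The computation behind (13) gives
$$
-\dot\Pi^\sharp\le i|\lambda_x|+cxyz|\lambda_z| . \tag{16}
$$
Hence $Q(t)\le C\int_t^Ty(1+Q)$. By Gronwall's inequality, $y\psi$, $\lambda_x$ and $\lambda_z$ are uniformly bounded. In particular, $|\dot\Pi|\le Cy$.

*Step 2: a comparison control.* Take optimal controls for horizons $T=T_n\to\infty$. Suppose that we are given:

- a quiet sequence $\omega=\omega_n$ with $t_*=-\infty$, $T-\omega\to\infty$ and $T-\omega=o(T)$;
- times $\alpha=\alpha_n\to\infty$ with $\alpha=o(T)$;
- controls $\tilde w$, defined up to time $\alpha$ and equal to $w$ up to time $\xi$, whose solutions satisfy $|\tilde X|+\tilde N+\tilde z+1-\tilde q\to0$ at $\alpha$.

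We claim that
$$
\int_0^\omega\Lambda\le\int_0^\alpha\tilde\Lambda+o(1). \tag{17}
$$

Define $\tilde t$ by
$$
\tilde N(\alpha)\,e^{-a(\tilde t-\alpha)+r(\omega-\tilde t)}=N(\omega).
$$
The function $\ln N$ is uniformly Lipschitz, so (14) gives $\tilde t=DT+o(T)$. Continue $\tilde w$ by $1$ on $[\alpha,\tilde t]$, by $0$ on $[\tilde t,\omega-\tau]$, and by $w$ afterwards. Then
$$
\tilde N\le C\tilde N(\alpha)e^{-a(t-\alpha)}\ \text{ on }[\alpha,\tilde t],\qquad \tilde N\le CN(\omega)e^{-r(\omega-t)}\ \text{ on }[\tilde t,\omega].
$$
So $\tilde y$, and therefore $\tilde X$ and $\tilde z$, tend to zero on $[\alpha,\omega]$, both uniformly and in $L^1$.

On $[\alpha,\omega]$, the product $(1-\tilde q)\tilde w$ vanishes outside $[\alpha,\alpha+\tau]\cup[\omega-\tau,\omega]$. On the first interval it is at most $C(1-\tilde q(\alpha))$, by (5). On the second, $\int w\to0$. Thus $\int_\alpha^\omega\tilde\Lambda\to0$, and (4) gives $\tilde N(\omega)/N(\omega)\to1$. The sequence $\omega$ is also quiet for $\tilde w$, with $t_*=-\infty$. By Lemma 2, $R=\ln(\tilde y/y)$ tends to zero uniformly on $[\omega-\tau,\omega]$.

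After $\omega$, both solutions obey the same equations. Let $\Delta(t)=\max_{[\omega-\tau,t]}|R|$. As long as $\Delta\le1$, we have $\int\tilde y\le C$. Hence $z+\tilde z\le o(1)e^{-h(t-\omega)}$, and the first equation of (2) gives
$$
\int_{\omega-\tau}^t|\tilde x-x|\le o(1)+C\int_\omega^ty\Delta .
$$
Moreover,
$$
\dot R(t)=\frac{\beta(vy)(t-\tau)}{y(t)}\Bigl[\tilde x(t-\tau)e^{R(t-\tau)-R(t)}-x(t-\tau)\Bigr]-p(\tilde z-z)(t).
$$
The function $\Delta$ can increase only when $|R|=\Delta$. So, almost everywhere,
$$
\dot\Delta\le C|\tilde x-x|(t-\tau)+p(z+\tilde z).
$$
Therefore $\Delta(t)\le o(1)+C\int_\omega^ty\Delta$, and Gronwall's inequality gives $\Delta(T)\to0$. The two payoffs on $[\omega,T]$ thus differ by $o(1)$. Applying (9) on $[0,\omega]$ and using the optimality of $w$ proves (17).

*Step 3: the middle of the horizon is quiet.* We claim that, for optimal controls,
$$
\int_{L_n}^{T_n-L_n}F\to0\qquad\text{whenever }L_n\to\infty\text{ and }2L_n\leq T_n. \tag{18}
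$$
We may assume $L_n=o(T_n)$, and we may pass to subsequences.

By (4) and (14), $\int_0^tw\ge Dt-C$. So the integral of $w$ over $[DL_n/2,L_n]$ tends to infinity. On the other hand, $\int(|X|+N+z+1-q)w\le C$. Hence this interval contains a time $\alpha_n$ at which $|X|+N+z+1-q\to0$.

Along a subsequence, $N(T_n+\cdot)$ converges locally uniformly on $(-\infty,0]$ to a function $N_\infty$. We may also assume that the measures $F(T_n+t)\,dt$ converge vaguely to a finite measure. The function $N_\infty$ is positive, Lipschitz and integrable, so it tends to zero at $-\infty$.

Let $s_m$ be the first time at which $N_\infty=1/m$. Then $s_m\to-\infty$. If $m=m(n)\to\infty$ slowly enough, the sequence $\omega_n=T_n+s_m$ is quiet, satisfies $\omega_n\ge T_n-L_n$, and has $\hat N\le1$ on $(-\infty,0]$. By Lemma 2, the last property forces $t_*=-\infty$.

Apply (17) with $\tilde w=w$ up to time $\alpha$. This gives $\int_\alpha^\omega\Lambda\le o(1)$. By (10) and (14), $\int_\alpha^\omega(|X|+z+(1-q)w)\to0$. Then (6) gives $\int_\alpha^\omega y\to0$, which proves (18).

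*Step 4: the switching function.* Call $t_n$ *deep* if $t_n\to\infty$ and $T_n-t_n\to\infty$. Deep sequences are quiet, by (18). By Step 1 and (11), along a subsequence $N(t_n)\psi(t_n+\cdot)$ converges locally uniformly to a function $\hat\psi$. The product $\hat N\hat\psi$ is bounded, and
$$
-\dot{\hat\psi}=-a\hat\psi+b\,\mathbf 1_{\{t>t_*\}}\hat\psi_+ .
$$
For $t<t_*$, $\hat\psi$ is a multiple of $e^{at}$. For $t>t_*$, it solves (8) in reversed time and is $O(e^{-rt})$, so it is a multiple of $e^{-rt}$. Thus $\hat N\hat\psi$ is constant. By the definition of $\Pi$, this constant is $\hat\Pi=\lim\Pi(t_n)$.

Consequently $\phi(t_n+\cdot)$ converges locally uniformly to
$$
\hat\phi(t)=k\hat\Pi\,G(t)-B,\qquad G(t)=\frac{e^{r\tau}\hat y(t)}{\hat N(t+\tau)} .
$$
By Lemma 2, $G>1$ for $t<t_*$ and $G<1$ for $t>t_*$.

First let $t_n$ minimize $N$ on $[0,T_n]$. This sequence is deep, because $\min N\to0$, both $N(0)$ and $N(T_n)$ are at least $1/C$, and $\ln N$ is uniformly Lipschitz. The limit $\hat N$ has a minimum at $0$, so $t_*=0$. By (12), $\hat\phi(0)=0$, that is, $\hat\Pi=\gamma$. Since $|\dot\Pi|\le Cy$, (18) shows that
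$$
\Pi(t_n)\to\gamma\quad\text{along every deep sequence.} \tag{19}
$$
Hence $\hat\phi=B(G-1)$ in all cases.

Now let $t_n$ be a deep sequence of zeros of $\phi$. Then $t_*=0$. Let $I_n=[t_n-\tau/2,t_n+\tau/2]$. For large $n$, (12) gives $w=1$ on $I_n-\tau$ and $w=0$ on $I_n+\tau$. By (2) and (11), uniformly on $I_n$,
$$
\dot x/x\to0,\qquad \dot y/y\to-a,\qquad \dot\psi_+/\psi_+\to-r .
$$
The derivative of $(xy\lambda_x)(t+\theta)$ is $O(y)$ there. So $\dot\phi<0$ almost everywhere on $I_n$ for large $n$.

It follows that there is $L$ such that, for all large $T$, the function $\phi$ is strictly decreasing near each of its zeros in $[L,T-L]$. It therefore has at most one zero there, where it passes from positive to negative. By (12) and the last relation in (14), property (S) holds after enlarging $L$. $\square$

### 4.2. The end of the horizon

In the balanced form, a conserved quantity excludes any resumption of treatment.

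**Theorem 5.** *Consider the balanced form with $\tau>0$, $\xi\geq0$, $b>a$, $B>0$ and $A<A_*$. Suppose that*
$$
B\Bigl(2+\frac{4d}{k}\ln\frac{4b}{r}\Bigr)\le\bar x . \tag{20}
$$
*Then, for large $T$, every optimal control vanishes a.e. on all of $[t_1,T]$, where $t_1$ is the switching time in (S). Moreover, $x(T)\to\bar x-BD$ as $T\to\infty$.*

**Proof.** Here $i=j$. Put $\chi=\lambda_x+\psi_+$, $g=v\beta x\chi$ and $\phi_-=\max\{-\phi,0\}$. Then $\phi=\beta xy\chi-B$. Define
$$
\mathcal H(t)=x+dX\lambda_x+\phi_-+a\Pi-\int_{t-\tau}^tg(s+\tau)\,i(s)\,ds .
$$
By (12), $\dot\phi_-=-v\dot\phi$ almost everywhere. Up to terms that are $O(e^{-ht})$ by Step 1, equations (2) and (11) give
$$
\begin{aligned}
(x+dX\lambda_x)^{\cdot}&=-i+di\lambda_x+dXi\chi/x,\\
\dot\phi_-&=i-di\lambda_x-dXi\chi/x+ai\lambda_x+g(t+\tau)i(t)-g(t)i(t-\tau).
\end{aligned}
$$
Together with (13), this shows that $\dot{\mathcal H}=O(e^{-ht})$.

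The time $\alpha=DT/2$ lies inside the treatment block, so (19) gives $\mathcal H(\alpha)=\bar x+a\gamma+o(1)$. Hence, uniformly on $[\alpha,T]$,
$$
\phi_-=X(1-d\lambda_x)+a(\gamma-\Pi)+\int_{t-\tau}^tg(s+\tau)\,i(s)\,ds+o(1). \tag{21}
$$
At $t=T$ this reads $X(T)=B-a\gamma+o(1)=BD+o(1)$, which is the last assertion.

To determine the signs in (21), we need a bound on $X$. Let $\nu=\gamma r(r+d)/b$, and define $\tilde t$ by
$$
N(\alpha)e^{-a(\tilde t-\alpha)+r(T-\tilde t)}=\nu .
$$
Compare $w$ with the control that agrees with it up to $\alpha$, equals $1$ on $[\alpha,\tilde t]$, and vanishes afterwards. For this control, $\tilde y\le(1+o(1))\nu e^{r(t-T)}$ after $\tilde t$. Therefore
$$
\int_\alpha^T\tilde X\le\frac{b\nu}{r(r+d)}+o(1)=\gamma+o(1).
$$
Its drug cost on $[\alpha,T]$ is $BD(T-\alpha)-\gamma\ln(\nu/N(\alpha))$. By (9) and optimality,
$$
\int_\alpha^T\Lambda\le\gamma+\gamma\ln\bigl(N(T)/\nu\bigr)+o(1). \tag{22}
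$$

Move $T$ to the origin and let $T\to\infty$ along a subsequence. The control converges weak-$*$, and the states and adjoint variables converge locally uniformly on $(-\infty,0]$. We keep the same letters for the limits. They satisfy $z=0$, $N>0$ and $X(0)=BD$, and $\Pi(-\infty)=\gamma$ by (19).

Let $I(t)=\int_{-\infty}^ti$ and $S=\int_{-\infty}^0X$. We have $I(t)\ge N(t)\ge N(0)e^{rt}$. Hence $X>0$, and
$$
S=\int_{-\infty}^0I(t)e^{dt}\,dt\ge\frac{N(0)}{r+d}.
$$
Condition (20) implies $B\le\bar x/2$. So (10) and (22) give
$$
\frac{S}{2\gamma}\le1+\ln\frac{bS}{\gamma r}.
$$
Using $\ln s\le s/4+\ln4-1$ with $s=S/\gamma$, we obtain $S\le4\gamma\ln(4b/r)$. Since $\dot X\ge-dX$, we have $X\le BD+dS$. By (20), $x>B$ on $(-\infty,0]$.

By (12), $v\beta xy\chi\le B$. Thus $-\dot\lambda_x\ge1-B/x-d\lambda_x$, and $\lambda_x\ge0$. Solving the equation for $\psi$ backwards in steps of length $\tau$ gives $\psi\ge0$, so $\chi\ge0$. Then $-\dot\lambda_x\le1-d\lambda_x$, so $d\lambda_x<1$. Finally, (13) gives $\Pi\le\gamma$.

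Passing to the limit in (21) now yields $\phi_-\ge X(1-d\lambda_x)>0$. Therefore, for any fixed $L$ and all large $T$, we have $\phi<0$ on $[T-L,T]$. A dose given during $[T-\xi,T]$ has a cost and no effect, so $u$ vanishes there too. $\square$

### 4.3. Exactly one switching

**Theorem 6.** *Consider the balanced form with $\tau>0$, $\xi\ge0$, $b>a$ and any positive initial data. There is $\varepsilon_0>0$ with the following property. If $A\ge0$, $B>0$ and $A+B\le\varepsilon_0$, then for all sufficiently large $T$ every optimal control is*
$$
u=1\ \text{ a.e. on }[0,t_1],\qquad u=0\ \text{ a.e. on }[t_1,T],\qquad\text{with } t_1=\frac{r}{r+a}\,T+O(1).
$$

**Proof.** Put $\varepsilon=A+B$. For small $\varepsilon$, both (C1) and (20) hold. By Theorems 4 and 5, only a bounded initial interval remains to be treated.

Fix $A$ and $B$, and let $T\to\infty$ along a subsequence. We obtain limits on $[\xi,\infty)$, for which we keep the same letters. The limit control equals $1$ for large $t$, and $\Pi(\infty)=\gamma$. It suffices to show that the limit $\phi$ is positive on $[\xi,\infty)$. In the rest of this proof, constants do not depend on $A$ and $B$.

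Let a superscript $1$ refer to the control that equals $1$ on $[\xi,\infty)$. Apply (17) to this control, with $\alpha=\sqrt T$ and $\omega=T-\sqrt T$. In the limit,
$$
\int_\xi^\infty(\Lambda-\Lambda^1)\le0 . \tag{23}
$$
Let $I=\int_\xi^\infty i$. Then $X-X^1\ge0$, its integral is $I/d$, and $\int z\le C(1+I)$ by (7). So (23) gives $I/(2d)\le C\varepsilon(1+I)$. Hence $I\le C\varepsilon$ and $\int y\le C$.

By (15) and (16), $Q(t)\le C\varepsilon+C\int_t^\infty yQ$, so $Q\le C\varepsilon$. From (11) we obtain
$$
\lambda_z=O(\varepsilon),\qquad \lambda_x=1/d+O(\varepsilon),\qquad \phi=\beta xy/d+O(\varepsilon).
$$
Given a small $\eta>0$, choose $s\ge\xi+\tau$ with $|X^1|+y^1+z^1\le\eta$ at time $s$. For small $\varepsilon$ we have $\phi>0$ on $[\xi,s]$. The two solutions therefore coincide up to $s$. For $t\ge s$,
$$
\Lambda-\Lambda^1\ge\tfrac12(X-X^1)+B(1-q)w-(B/\bar x)\,v|X^1|-C\varepsilon|z-z^1| . \tag{24}
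$$

We estimate the integrals of the last three terms over $[s,\infty)$. Subtracting the equations of the two solutions gives
$$
\int|z-z^1|\le C\eta\Bigl(I+\int|y-y^1|\Bigr),\qquad a\int|y-y^1|\le I+C\int|z-z^1| .
$$
For small $\eta$, it follows that $\int|z-z^1|\le CI$.

Next let $\mu=\min\{1,\int_s^\infty v\}$. Then $\int v|X^1|\le C\eta\mu$.

Finally, let $W(t)=\int_t^{t+\tau}w$. By (5), $\int(1-q)w\ge C^{-1}\int vW$. If $W\ge\tau/2$ on $[s,\infty)$, then $\int vW\ge\tau\mu/2$. Otherwise, let $t'$ be the last time at which $W=\tau/2$. The interval $[t',t'+\tau]$ alone then contributes at least $\tau^2/4$. In both cases, $\int(1-q)w\ge\mu/C$.

For small $\eta$ and then small $\varepsilon$, (23) and (24) force $\mu=0$. Thus $w\equiv1$ on $[\xi,\infty)$.

For $t\ge s$ we now have $\Pi=y\psi$, and (13) gives $|\Pi-\gamma|\le C\varepsilon y$. Since $e^{a\tau}\le y(t)/y(t+\tau)\le C$,
$$
\phi\ge\beta x\bigl(y/d-C\varepsilon y+\gamma e^{a\tau}\bigr)-B\ge B\bigl(e^{k\tau}x/\bar x-1\bigr).
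$$
This is positive for small $\eta$, because $\tau>0$. $\square$

### 4.4. Two cases in which the structure fails

The first result shows that the incubation delay is essential in Theorem 4.

**Theorem 7.** *Let $\tau=0$, $b>a>d$ and $x_0<\bar x$. Then (S) fails for all $A\geq0$ and $0<B<\bar x$.*

**Proof.** Suppose that (S) holds. By Lemma 3, $\int y\le C$, so the bounds on the adjoint variables in Step 1 apply. Here $\phi=\beta x(\Pi+y\lambda_x)-B$.

On the treatment block, $y\le Ce^{-at}$ and $|\dot\Pi|\le Ce^{-at}$. Since $\phi$ vanishes at the end of the block, $\Pi=B/b+o(1)$ there as $T\to\infty$. For fixed large $t$, it follows that
$$
\phi(t)\le-\frac{BX(0)}{\bar x}e^{-dt}+Ce^{-at}+o(1).
$$
As $d<a$ and $X(0)>0$, this is negative for a fixed $t$ inside the block and all large $T$. This contradicts (12). $\square$

The second result shows that the original form needs a restriction such as that in Lemma 1(ii). In that form, interruptions can bring more cells into $y$ than they remove from $x$.

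**Theorem 8.** *Consider the original form with $b>a$. Suppose that, for some $\ell\in(0,\tau]$,*
$$
b\,e^{-a\ell}\int_0^\ell(1-e^{-ds})\,ds>1 . \tag{25}
$$
*Then (H) fails. For all $A>0$ and $0<B<\bar x$, the difference $V(T)-(\bar x-BD)T$ is unbounded above, and (S) fails.*

**Proof.** Let $S$ be large. On $[0,S]$, use the control that switches off at time $DS$. By Lemma 3 and its proof, $y(S)\ge1/C$, $\ln z(S)=-hS+O(1)$, and the payoff is at least $(\bar x-BD)S-C$.

From time $S$, let $u(t-\xi)$ alternate between $1$ for a time $\tau$ and $0$ for a time $\ell$. Choose $\eta>0$ so that the left side of (25), with $a'=a+p\eta$ in place of $a$, is a number $K>1$. Consider a cycle that starts at time $s$ and on which $z\le\eta$. For $0\le\sigma\le\ell$,
$$
x(s+\sigma)\ge\bar x(1-e^{-d\sigma}),\qquad y(s+\sigma)\ge y(s)e^{-a'\sigma}.
$$
Inserting these bounds in the equation for $y$ gives $y(s+\tau+\ell)\ge Ky(s)$. Also, the integral of $xy$ over the cycle is at least $y(s)/C$. Hence $z$ first reaches $\eta$ at a time $S'\le S+C\ln S$.

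We have $c\int_S^{S'}xy\ge hS-C$, so $y\ge S/(C\ln S)$ somewhere on $[S,S']$. The values of $y$ at the starts of the cycles increase, and $\dot y\ge-a'y$. Therefore
$$
Y:=y(S')\ge S/(C\ln S),
$$
and (H) fails.

Now take $u(t-\xi)=1$ on $[S',S'+2]$, and let $Z$ be the maximum of $z$ on $[S',S'+1]$. For $0\le\sigma\le1/(C(1+Z))$, we have $x(S'+\sigma)\ge\lambda\sigma/2$ and $y(S'+\sigma)\ge Y/2$. Integrating $(\ln z)^{\cdot}$ gives
$$
\ln(Z/\eta)+h\ge\frac{Y}{C(1+Z)^2}.
$$
So $Z\ge S^{1/4}$ for large $S$. Since $\dot z\ge-hz$, the horizon $T=S'+2$ satisfies
$$
V(T)-(\bar x-BD)T\ge Ae^{-h}S^{1/4}-C\ln S\to\infty .
$$
By Lemma 3, (S) fails. $\square$

## 5. Numerical examples

We take the values used in [11]: $\lambda=1$, $d=0.1$, $a=0.2$, $p=1$ and $c=h=0.1$, with $\beta\le0.5$. Then $\bar x=10$ and $\kappa=1$.

Table 1 concerns the balanced form. For the weights shown, Theorems 4 and 5 apply to all positive initial data and every $\xi\geq0$. For comparison, $1-a/b$ is the constant dose at which a small infection stops growing.

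| $\beta$ | $\tau$ | $r$ | treated fraction $D$ | $1-a/b$ | weights covered |
|---|---|---|---|---|---|
| 0.04 | 10 | 0.0479 | 0.193 | 0.50 | $A\le1$, $B\le1$, by (C2) |
| 0.5 | 10 | 0.2425 | 0.548 | 0.96 | $A\le1$, $B\le0.36$, by (C2) |
| 0.5 | 0.5 | 1.816 | 0.901 | 0.96 | $A\le0.4$, $B\le1$, by (C1) |

*Table 1. Optimal treated fraction on long horizons.*

Consider the functional of [11], with $A=B=1$. In the balanced form, (C2) reduces to $D<0.2$. Together with $b>a$, this means
$$
0.02<\beta<0.025\,e^{\tau/20}.
$$
In the original form, Theorem 4 applies when $0.02<\beta<0.025$ and $\tau>0$ is small.

Condition (C2) is nearly sharp here. For $\tau=10$, it covers $0.02<\beta\le0.041$. At the untreated CTL equilibrium, the payoff rate is $9.8-10\beta^2$. For $\beta=0.046$, this rate already exceeds $\bar x-D$, so (S) fails when the system starts at that equilibrium with $u_0=0$.

For $\beta=0.5$ and $\ell=3$, the left side of (25) is about $1.12$. With this $\beta$, Theorem 8 therefore applies to the original form for every $\tau\ge3$. This includes the range of 7 to 21 days discussed in [11].

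## 6. Conclusion

We have described the global maximizers of a nonlinear HIV control problem with delays in both state and control. Under (H), with $\tau>0$, $b>a$, $0<B<\bar x$ and $A<A_*$, the optimal treatment on a long horizon is a single block outside bounded end intervals. The block covers the fraction $r/(r+a)$ of the horizon, which does not depend on the pharmacological delay. In the balanced form with small weights, the problem reduces to the choice of one switching time. The model has no latent reservoir and no drug resistance, so these statements are not clinical recommendations.

Three questions remain open. (i) What is the exact value of $A_*$? Our criteria do not decide the case $\beta=0.5$, $\tau=0.5$, $A=B=1$ simulated in [11]. (ii) What do optimal controls look like for $A\geq A_*$? (iii) Does the single block remain optimal for a drug that cannot block all new infections?
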